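# Minimax Reinforcement Learning with Random Replay

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax actor-critic algorithm is given whose number of iterations is nearly linear in the number $d$ of state-control pairs, whatever the discount factor. With high probability, it makes $O(d\log^2 d\,\log(2+t/d))$ iterations in the first $t$ transitions of an unknown Markov system. No exploration assumption is made, and the costs may be continuously distributed. If every possible outcome has probability at least $p$, an entire infinite run takes $O(d\log^2 d\,\log(p^{-1}\log d))$ iterations. If, in addition, every pair is tried infinitely often, the exact optimal cost-to-go and an optimal policy are reached after finitely many transitions. In on-line use, the same bounds limit how often the incurred cost exceeds the minimax optimum. Examples show that both bounds are best possible up to the factor $\log^2 d$. An application to state aggregation is included.

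## 1 Introduction

Minimax dynamic programming (DP) judges a policy by the worst that can happen under it. Consider a system with $N$ states, a finite control set $A$, and $d=N|A|$ state-control pairs. Applying control $u$ at state $x$ produces an outcome $(c,y)$ from a set $\Gamma(x,u)$, where $c\in[0,1]$ is the incremental cost and $y$ is the next state. For a discount factor $\beta\in(0,1)$, the cost-to-go of a policy $\mu$ and the optimal cost-to-go are

$$J_\mu(x)=\sup\sum_{k=0}^\infty\beta^kc_k,\qquad J^*(x)=\inf_\mu J_\mu(x), \tag{1.1}$$

where the supremum is over the paths from $x$ that are possible under $\mu$. The function $J^*$ is the unique fixed point of the operator

$$TJ(x)=\min_{u\in A}\ \sup_{(c,y)\in\Gamma(x,u)}\{c+\beta J(y)\}. \tag{1.2}$$

In minimax reinforcement learning the sets $\Gamma(x,u)$ are unknown, and only individual transitions are observed. Chakravorty and Hyland [4] introduced an actor-critic algorithm for this problem. Their main result, Proposition 3.3 of [4], is that it reaches an optimal policy in finitely many iterations. It assumes that the costs take finitely many values and that every pair is tried infinitely often within each iteration.

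To see why each iteration may need an infinite run, take one state and one control, with a self-loop of cost 1. After $t$ transitions the critic of [4] holds the value $(1-\beta^t)/(1-\beta)$. Every transition corrects this value, although the first transition revealed the whole system. A natural remedy is to store the observed outcomes and solve the minimax problem that they define. A new outcome can then correct the critic only if its cost is a record for its pair and its next state. For a Markov system, counting records bounds the expected number of corrections by $Nd(1+\ln t)$. This bound is free of $\beta$, but it is quadratic in the number of states. We shall replace the extra factor $N$ by $\log^2d$.

Minimax reinforcement learning goes back to Heger's $\hat Q$-learning [9]. Szepesvári [13] showed that greedy control is compatible with asymptotically optimal behavior under this criterion. For monotone critics, the potential argument used in real-time search [10] bounds the number of corrections of size at least $\epsilon$ by $d/((1-\beta)\epsilon)$. This degenerates as $\epsilon\to0$ or $\beta\to1$. When the model is known, the problem is a discounted game. Policy iteration for such games is strongly polynomial for fixed $\beta$ [8] and exponential in general [7], and a different algorithm is strongly polynomial for all $\beta$ [11]. These results concern computation and do not address learning.

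The closest statistical work is of two kinds. Random sampling in linear programming [6] and the scenario approach [3] bound the probability that a new sample violates a solution computed from earlier samples. There the sampling law is fixed in advance, whereas here the data determine which pairs are sampled. For expected costs, Zhang, Chen, Lee and Du [15] removed a quadratic dependence on the number of states by counting doubling "profiles" of the visit counts. They consider finite horizon problems with a separate transition law at each stage. For a fixed profile, the data of one stage are then independent of the values at later stages. A stationary system with cycles has no such independence. We know of no earlier bound for exact minimax learning from adaptively collected data that is both free of $\beta$ and nearly linear in $d$.

Our main contribution, Proposition 3.4, is such a bound. The algorithm keeps its policy until an observed outcome contradicts its critic, and then recomputes both from a fresh random half of the stored data. For every $\beta$, every outcome law and every non-anticipating rule for selecting the pairs, with probability at least $1-\delta$, the number of iterations up to time $t$ is

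$$O\big(d\log^2d\,\log(2+t/d)+\log d\,\log(1/\delta)\big)\quad\text{for all }t. \tag{1.3}$$

Unlike the algorithm of [4], this one stores transitions, and each of its iterations solves a sampled minimax problem. Thus (1.3) counts policy changes, not arithmetic operations. The bound assumes Markov outcomes. Exact termination, under the recurrence assumed in [4], does not.

The proof borrows the counting of profiles from [15]. Freezing one coordinate of a fixed point, as in Proposition 2.2, is related to the absorbing-state device of [1]. Random masks on stored transitions appear in [12], and Blanc [2] showed that subsampling protects against adaptivity in data analysis. The step that handles cycles is a thin hold-out set, used only in the proof, which serves all the profiles of a run at once.

Section 2 develops the minimax DP operator on sampled outcomes. Section 3 gives the algorithm and its convergence properties. Section 4 gives two examples that establish lower bounds, and Section 5 treats state aggregation. The hold-out argument is in the appendix.

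## 2 The Minimax Dynamic Programming Operator on Sampled Outcomes

In this section, we define the operator associated with a collection of outcomes and establish the two properties needed later.

Let $S$ be the state space, $Z=S\times A$ the set of pairs, and $\Omega=[0,1]\times S$ the set of outcomes. Each $\Gamma(z)$ is a nonempty closed subset of $\Omega$. As in [4], we call the entries of a vector $\gamma\in\mathbb R^Z$ its $\gamma$-factors. For $\xi=(c,y)$, put

$$J^\gamma(y)=\min_{u}\gamma(y,u),\qquad f(\xi,\gamma)=c+\beta J^\gamma(y). \tag{2.1}$$

Then

$$0\le f(\xi,0)\le1,\qquad f(\xi,\cdot)\text{ is nondecreasing},\qquad |f(\xi,\gamma)-f(\xi,\gamma')|\le\beta\|\gamma-\gamma'\|_\infty. \tag{2.2}$$

**Definition 2.1** *An outcome $\xi$ **refutes** $\gamma$ at $z$ if $f(\xi,\gamma)>\gamma(z)$.*

**Definition 2.2** *For a family $G=(G_z)_{z\in Z}$ of possibly empty subsets of $\Omega$, let*

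$$T_G\gamma(z)=\sup\big(\{0\}\cup\{f(\xi,\gamma):\xi\in G_z\}\big). \tag{2.3}$$

By (2.2), $T_G$ is a monotone $\beta$-contraction. We denote its fixed point by $\gamma_G$. This vector is nonnegative, and no member of $G_z$ refutes it at $z$.

Write $\gamma^*=\gamma_\Gamma$. The function $J^{\gamma^*}$ is a fixed point of (1.2), so it equals $J^*$. Any policy with $\mu(x)\in\arg\min_u\gamma^*(x,u)$ is optimal [4, Propositions 2.1–2.3].

**Proposition 2.1** *If $G_z\subseteq\Gamma(z)$ for all $z$, then $\gamma_G\le\gamma^*$. If also, for every $z$, no member of $\Gamma(z)$ refutes $\gamma_G$ at $z$, then $\gamma_G=\gamma^*$.*

**Proof:** We have $\gamma_G=T_G\gamma_G\le T_\Gamma\gamma_G$. Applying $T_\Gamma$ repeatedly gives $\gamma_G\le\gamma^*$. Under the second hypothesis $T_\Gamma\gamma_G\le\gamma_G$ as well, so $\gamma_G$ is the fixed point of $T_\Gamma$. **q.e.d**

The next proposition says that the outcomes at one pair can be ranked without knowing which of them have been sampled.

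**Proposition 2.2** *Fix $z$ and the sets $G_{z'}$ for $z'\ne z$. There is a function $a:\Omega\to\mathbb R$ with the following property. For every choice of $G_z$, if $\xi$ refutes $\gamma_G$ at $z$, then $a(\xi)>a(\xi')$ for all $\xi'\in G_z$.*

**Proof:** For real $v$, let $\gamma^v$ be the fixed point of the contraction that sets coordinate $z$ to $v$ and acts as $T_G$ on the other coordinates. It does not depend on $G_z$. Since

$$\|\gamma^v-\gamma^w\|_\infty\le\max\{|v-w|,\ \beta\|\gamma^v-\gamma^w\|_\infty\},$$

we have $\|\gamma^v-\gamma^w\|_\infty\le|v-w|$. Hence $v\mapsto v-f(\xi,\gamma^v)$ is continuous and increases at rate at least $1-\beta$. Let $a(\xi)$ be its unique zero.

Given $G_z$, put $v=\gamma_G(z)$, so that $\gamma_G=\gamma^v$. An outcome $\xi$ refutes $\gamma_G$ at $z$ exactly when $a(\xi)>v$. No $\xi'\in G_z$ does so, and therefore $a(\xi')\le v$. **q.e.d**

## 3 Minimax Adaptive Critics with Random Replay

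In this section, we state the algorithm, show that it terminates, and bound its number of iterations.

At each instant $t=1,2,\dots$ a pair $z_t=(x_t,u_t)$ is selected, and an outcome $\xi_t=(c_t,y_t)\in\Gamma(z_t)$ is observed and stored. The selection may depend on the whole past and on independent randomness. It may follow the current policy, explore, or restart the system.

Let $n_z$ be the number of outcomes stored at $z$, counted with repetitions. The **window** of $z$ consists of the first $2^k-1$ of them, where $k=\lfloor\log_2(1+n_z)\rfloor$.

**ACTOR-CRITIC algorithm with random replay:**

1) For each $z$, retain each entry of its window independently with probability $1/2$, using fresh coins. Let $G_z$ be the set of retained outcomes.
2) CRITIC: compute $\gamma=\gamma_G$.
3) ACTOR: choose $\mu(x)\in\arg\min_u\gamma(x,u)$ for every $x$.
4) Observe and store transitions until some $\xi_t$ refutes $\gamma$ at $z_t$. Then go to step 1.

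An **iteration** is one pass through these steps. Let $F(t)$ be the number of refutations in the first $t$ transitions, which is also the number of completed iterations. By Proposition 2.1, we always have $0\le\gamma\le\gamma^*$.

Step 2 uses no new transitions. Only the largest retained cost for each pair and next state matters, so this step solves a deterministic two-player game of size $O(Nd)$ with discount $\sqrt\beta$ per move. Such games can be solved exactly in a number of arithmetic operations polynomial in their size, uniformly in the discount and the costs [11, Theorem 2]. None of our proofs depends on the choice of solver.

We first consider the recurrence condition that Assumptions 3.1–3.3 of [4] serve to secure. No independence of the outcomes is needed here.

**Proposition 3.1** *Suppose that each $\Gamma(z)$ is finite and that, almost surely, each of its members is observed at $z$ infinitely often. Then, almost surely, the algorithm begins its last iteration after finitely many transitions. In that iteration $\gamma=\gamma^*$ and $\mu$ is optimal.*

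**Proof:** After an almost surely finite stopping time, the window of each $z$ contains all of $\Gamma(z)$. Every iteration begun after that time has conditional probability at least $2^{-\sum_z|\Gamma(z)|}$ of drawing $G=\Gamma$, and in that case it never ends. So there is almost surely a last iteration. Every possible outcome occurs during it, and none refutes $\gamma$. Proposition 2.1 gives $\gamma=\gamma^*$. **q.e.d**

Next we relate $F(t)$ to the quality of control.

**Definition 3.1** *A time interval $[s,t]$ with $x_{i+1}=y_i$ for $s\le i<t$ is an **overrun** if*

$$\sum_{i=s}^t\beta^{i-s}c_i>J^*(x_s).$$

Since costs are nonnegative, a stationary policy is optimal if and only if no overrun is possible under it.

**Proposition 3.2** *Suppose that the algorithm is used on-line, so that $u_i=\mu(x_i)$ for the current policy $\mu$. Then every overrun contains a refutation. In particular, the first $t$ transitions contain at most $F(t)$ pairwise disjoint overruns.*

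**Proof:** On an interval $[s,t]$ without refutations, $\gamma$ is constant and $c_i+\beta J^\gamma(y_i)\le J^\gamma(x_i)$. If $x_{i+1}=y_i$ throughout, these inequalities telescope to

$$\sum_{i=s}^t\beta^{i-s}c_i\le J^\gamma(x_s)-\beta^{t-s+1}J^\gamma(y_t)\le J^*(x_s).$$

**q.e.d**

For the quantitative bounds we make the first of the following assumptions. The second is used only where stated.

$\mathcal A$ **3.1** *For each $z$ there is an unknown law $P_z$ with support $\Gamma(z)$. Given the past and $z_t$, the outcome $\xi_t$ has law $P_{z_t}$.*

$\mathcal A$ **3.2** *There is an unknown $p>0$ such that $P_z(\{\xi\})\ge p$ for every $z$ and every $\xi\in\Gamma(z)$.*

Under $\mathcal A$3.1 we may generate the process from independent variables $X_{z,s}\sim P_z$, $s\ge1$, where the $s$-th use of $z$ returns $X_{z,s}$. We call $X=(X_{z,s})$ the tapes. Put

$$\ell=\lceil\log_2(16d)\rceil,$$

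and fix a cap $\kappa\in\{1,2,\dots\}\cup\{\infty\}$. The cap belongs to the analysis only.

**Definition 3.2** *A **profile** is a vector $k=(k_z)$ of integers with $0\le k_z\le\kappa$. A pair $z$ is **saturated** if $k_z=\kappa$. Let*

$$I(k)=\{(z,s):k_z<\kappa,\ 1\le s<2^{k_z}\}.$$

*For a set $R$ of indices, let $\gamma^{k,R}=\gamma_G$, where $G_z=\Gamma(z)$ if $z$ is saturated and $G_z=\{X_{z,s}:(z,s)\in R\cap I(k)\}$ otherwise. Put*

$$r_z(k,R)=P_z\{\xi:\xi\text{ refutes }\gamma^{k,R}\text{ at }z\}.$$

*With the tapes fixed and $R$ a uniformly random subset of $I(k)$, let $q_z(k)$ be the largest $v$ such that $\Pr_R(r_z(k,R)\ge v)\ge2^{1-\ell}$.*

The quantile $q_z(k)$ lies in $[0,1]$ and depends only on the tape entries indexed by $I(k)$. It is zero when $z$ is saturated. Since $r_z(k,R)$ takes finitely many values as $R$ varies,

$$\Pr\nolimits_R\big(r_z(k,R)>q_z(k)\big)<2^{1-\ell}\le\frac1{8d}. \tag{3.1}$$

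**Definition 3.3** *A **chain** of length $m$ is a sequence of profiles $0=k^0,k^1,\dots,k^m$ in which each step raises one coordinate by 1. Its **weight** is*

$$W=\sum_z\sum_{b=1}^{k^m_z}2^b\max\{q_z(k^i):k^i_z=b\}. \tag{3.2}$$

The following estimate holds for all chains simultaneously. It therefore applies to the chain produced by a run, however that chain depends on the data.

**Proposition 3.3** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the tapes, every chain, of every length $m$, satisfies*

$$W\le320\,\ell\,\big(3\ell m+\ln(1/\delta)\big). \tag{3.3}$$

The proof is given in the appendix. We can now prove the main result.

**Proposition 3.4** *Assume $\mathcal A$3.1. Let $\beta\in(0,1)$ and the selection rule be arbitrary, and let $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, for all $t$,*

$$F(t)\le3d+750\,\ell\,\Big(3\ell d\log_2\big(1+\tfrac td\big)+\ln\tfrac4\delta\Big). \tag{3.4}$$

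*(b) Assume also $\mathcal A$3.2, and let $\kappa=\big\lceil\log_2\big(1+\frac8p\ln\frac{8d}{p\delta}\big)\big\rceil$. With probability at least $1-\delta$,*

$$\sup_tF(t)\le3d+750\,\ell\,\Big(3\ell d\kappa+\ln\tfrac4\delta\Big). \tag{3.5}$$

**Proof:** We prove both parts together, taking $\kappa=\infty$ in (a). Put $L=\ln(4/\delta)$.

We shall twice use the following fact. If $Y_1,Y_2,\dots$ are adapted indicators with conditional means $\pi_1,\pi_2,\dots$, then with probability at least $1-\delta/4$,

$$\sum_{i\le n}Y_i\le\frac{\sum_{i\le n}\pi_i+L}{\ln2}\quad\text{for all }n. \tag{3.6}$$

Indeed, $\prod_{i\le n}2^{Y_i}e^{-\pi_i}$ is a nonnegative supermartingale because $1+\pi_i\le e^{\pi_i}$, and (3.6) follows from its maximal inequality.

Let $n_z(t)$ be the count after $t$ transitions, and put

$$k_z(t)=\min\{\kappa,\lfloor\log_2(1+n_z(t))\rfloor\}.$$

The distinct profiles among $k(0),\dots,k(t)$ form a chain of length $m(t)=\sum_zk_z(t)$. Let $W(t)$ be its weight. By Proposition 3.3, with probability at least $1-\delta/4$,

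$$W(t)\le320\,\ell\,(3\ell m(t)+L)\quad\text{for all }t. \tag{3.7}$$

In case (b), call a pair *poor* if it is saturated and some member of $\Gamma(z)$ appears fewer than $\log_2(8d/p)$ times among its first $n_0=2^\kappa-1$ entries. In case (a) no pair is poor. There are at most $d/p$ combinations of a pair and one of its outcomes. By the Chernoff bound, each appears fewer than $n_0p/2$ times with probability at most $e^{-n_0p/8}\le p\delta/(8d)$. Also $n_0p/2\ge\log_2(8d/p)$. Hence, with probability at least $1-\delta/4$, no pair is ever poor.

Call an iteration begun after transition $s$ *regular* if its vector $\gamma$ satisfies

$$P_z\{\xi:\xi\text{ refutes }\gamma\text{ at }z\}\le q_z(k(s))\quad\text{for all }z.$$

The entries indexed by $I(k(s))$ have already been observed, so regularity is determined once the coins of step 1 are tossed.

Suppose that no pair is poor when an iteration begins. The retained indices of the unsaturated pairs form a uniform subset $R$ of $I(k(s))$. The probability that $G_z\ne\Gamma(z)$ for some saturated $z$ is at most $(d/p)\cdot p/(8d)=1/8$ in case (b), and zero in case (a). Outside this event, $\gamma=\gamma^{k(s),R}$. By (3.1), the conditional probability that the iteration is irregular is therefore at most $1/4$.

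We divide the $F(t)$ completed iterations into three classes.

*(i) Irregular iterations.* Apply (3.6) to the indicators that the $i$-th iteration begins, does so with no poor pair, and is irregular. When (3.6) holds and no pair is ever poor, this class has at most $(F(t)/4+L)/\ln2$ members.

*(ii) Regular iterations in which the profile changes before the refuting transition.* Different iterations use different steps of the chain, so this class has at most $m(t)$ members.

*(iii) The remaining iterations.* Let $Y_i$ indicate that transition $i$ ends an iteration of this class. Its conditional mean, given the past and $z_i$, satisfies $\pi_i\le q_{z_i}(k(i-1))$. A pair is used at most $2^b$ times while its level is $b<\kappa$. Level 0 contributes at most 1 for each pair, and level $\kappa$ contributes nothing. Thus $\sum_{i\le t}\pi_i\le d+W(t)$. By (3.6), this class has at most $(d+W(t)+L)/\ln2$ members.

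We have excluded four events, each of probability at most $\delta/4$. Outside them, for all $t$,

$$\Big(1-\frac1{4\ln2}\Big)F(t)\le m(t)+\frac{d+W(t)+2L}{\ln2}.$$

Together with (3.7), this gives

$$F(t)\le1.6\,m(t)+2.3\,(d+W(t)+2L)\le3d+750\,\ell\,(3\ell m(t)+L).$$

In case (a), concavity of the logarithm gives $m(t)\le d\log_2(1+t/d)$. In case (b), $m(t)\le d\kappa$. **q.e.d**

By Proposition 3.2, the right sides of (3.4) and (3.5) also bound the number of disjoint overruns in on-line use. Under $\mathcal A$3.1 and $\mathcal A$3.2, if every pair is selected infinitely often, Proposition 3.1 applies as well. Then (3.5) bounds the number of iterations completed before the algorithm settles on $\gamma^*$ and an optimal policy. The algorithm does not need to know $t$, $p$ or $\delta$.

## 4 Two Examples

In this section, we show that Proposition 3.4 can be improved by at most a factor of order $\log^2d$. The first example concerns overruns, so it applies to every learning controller, whether or not it uses a critic.

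**Proposition 4.1** *Let $|A|\ge2$ and $\beta\in(0,1)$, and let $K$ be an integer with $3\le K\le N/2$. There is a family of $N$-state systems satisfying $\mathcal A$3.1 and $\mathcal A$3.2 with $p=4^{-K}$, and a fixed schedule of episodes with at most $d\,4^K\log_2N$ transitions in all, with the following property. For every learning controller there is a member of the family on which the expected number of episodes that are overruns is at least $dK/256$.*

**Proof:** Let $2^h$ be the largest power of two not exceeding $N/4$. The system has start states $s_1,\dots,s_K$, a complete binary tree of depth $h$, and a cost-free absorbing goal. This uses at most $N$ states. Any other states are copies of the goal.

At $s_k$, one control is *safe*: it leads to the goal at cost $\beta^{h+1}(k-\frac12)/K$. The other controls lead to the root at no cost. Within the tree, the controller chooses either child at no cost. The number of pairs at the leaves is $d'=2^h|A|>d/8$. In the *base system*, each of these leads to the goal at cost $Y/K$, where $Y\in\{0,\dots,K\}$ and

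$$\Pr(Y\ge k)=2^{-K-k},\qquad1\le k\le K.$$

For a leaf pair $z$, *system $(z,k)$* is obtained by replacing $Y$ with $\min\{Y,k-1\}$ at $z$. In all these systems every possible outcome has probability at least $4^{-K}$.

In the base system, the safe control is optimal at $s_k$, and an episode from $s_k$ that enters the tree is an overrun with probability $2^{-K-k}$. In system $(z,k)$, we have $J^*(s_k)=\beta^{h+1}(k-1)/K$, so every safe episode from $s_k$ is an overrun.

The schedule has phases $k=1,\dots,K$. Phase $k$ consists of $L_k=d'2^{K+k-4}$ episodes from $s_k$, each of $h+2\le\log_2N$ transitions. The first $k$ phases contain fewer than $2L_k$ episodes, which gives the stated total length.

Run the controller on the base system. Suppose first that in every phase $k$ it enters the tree at least $L_k/2$ times in expectation. Then its expected number of overruns is at least

$$\sum_{k=1}^K\frac{L_k}2\,2^{-K-k}=\frac{d'K}{32}.$$

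Otherwise, some phase $k$ has more than $L_k/2$ safe episodes in expectation. Some leaf pair $z$ is used at most $2L_k/d'=2^{K+k-3}$ times in expectation during the first $k$ phases. The probability that it returns $Y\ge k$ in those phases is therefore at most $1/8$. Couple the runs on the base system and on system $(z,k)$ so that they agree until this happens. The expected number of safe episodes in phase $k$ on system $(z,k)$ is then at least

$$\frac{L_k}2-\frac{L_k}8\ge\frac{3d'2^K}{64}\ge\frac{d'K}{32}.$$

Since $d'>d/8$, the result follows. **q.e.d**

For fixed $\delta$ and $K\ge\log_2\log_2d$, both (3.4) and (3.5) are $O(dK\log^2d)$ on this family. The second example shows that the logarithmic growth in (3.4) persists for arbitrarily long runs, for every critic that never overestimates.

**Proposition 4.2** *Let $N\ge2$. Consider any rule that announces a vector $\gamma$ before each transition, as a possibly randomized function of the past. Suppose that $0\le\gamma\le\gamma^*$ almost surely on every system with finite outcome sets. For each $n\ge1$ there is such a system, and a schedule of $n(N-1)|A|$ transitions, on which the expected number of refutations is at least $\frac d4\ln(n+1)$.*

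**Proof:** Let one state be a cost-free absorbing goal. Every pair at another state leads to the goal, with a cost uniform on $\{1/n^2,2/n^2,\dots,1\}$. There are at least $d/2$ such pairs. Select each of them $n$ times in a fixed order.

Fix a history and one such pair $z$. Let $c$ be the largest cost seen at $z$, or $0$ if none has been seen. The same history has positive probability in a system where $c$ is the largest possible cost at $z$. Hence the rule must announce $\gamma(z)\le c$, and every strict record at $z$ is a refutation.

The $n$ costs at $z$ are distinct with probability at least $1/2$. Given that they are distinct, the $s$-th is a record with probability $1/s$. Summing over $s$ and $z$ proves the claim. **q.e.d**

## 5 State Aggregation and Approximation Error

The statements about $\gamma$ and $F(t)$ in Propositions 2.1, 2.2, 3.1, 3.3 and 3.4 use the function $f$ only through (2.2). They therefore apply also to the aggregation scheme of [4, Section 5], which follows [14].

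Partition $S$ into cells $S_1,\dots,S_M$, with $M\ge2$. For $\bar J\in\mathbb R^M$, let $\tilde V\bar J$ be the function equal to $\bar J_j$ on $S_j$. Proposition 5.2 of [4] states that the equations

$$\bar J_j=\max_{i\in S_j}(T\tilde V\bar J)(i)$$

have a unique solution $\bar J^*$, and that

$$\|\tilde V\bar J^*-J^*\|_\infty\le\frac\epsilon{1-\beta},\qquad\epsilon=\max_j\max_{i,i'\in S_j}|J^*(i)-J^*(i')|. \tag{5.1}$$

The iteration given there approaches $\bar J^*$ in the limit. As in [4], suppose that $T$ can be evaluated at any visited state. Run steps 1, 2 and 4 of our algorithm with cells in place of pairs, states in place of outcomes, and $f(i,\bar J)=(T\tilde V\bar J)(i)$.

**Proposition 5.1** *Suppose that cells are selected by any non-anticipating rule that selects each infinitely often, and that each selection returns a fresh uniformly random state of the cell. Then the algorithm almost surely settles on $\bar J^*$, and so attains (5.1), after finitely many selections. For fixed $\delta$, it makes $O(M\log^2M\,\log N)$ iterations with probability at least $1-\delta$, uniformly in $\beta$.*

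**Proof:** This $f$ satisfies (2.2), and with $\Gamma(j)=S_j$ the fixed point $\gamma_\Gamma$ is $\bar J^*$. Assumptions $\mathcal A$3.1 and $\mathcal A$3.2 hold with $d=M$ and $p=1/N$. Apply Propositions 3.1 and 3.4(b), noting that $\kappa=O(\log N)$. **q.e.d**

## 6 Conclusion

The convergence theorem of [4] gives finitely many iterations, each of which may require an infinite simulation. With random replay, the same recurrence condition gives the exact optimum after finitely many transitions. For Markov systems, the number of iterations is nearly linear in the number of state-control pairs, logarithmic in time, and independent of the discount factor. This bound requires neither exploration nor finitely many cost values, and it also limits how often the controller exceeds the minimax cost.

We have not optimized the constants, so the gain over the record bound $Nd(1+\ln t)$ is asymptotic. A factor $\log^2d$ remains between the upper and lower bounds. We also do not know whether a comparable bound can be achieved with memory nearly linear in $d$.

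## A Appendix

This appendix proves Proposition 3.3. We begin with two facts about random subsets. The first says that few stored outcomes refute the solution of a random half of the data.

**Proposition A.1** *Fix the tapes, a profile $k$ and an unsaturated pair $z$. Let $R$ be a uniform subset of $I(k)$. With probability at least $1-2^{-\ell}$, fewer than $\ell$ indices $(z,s)\in I(k)$ carry an outcome that refutes $\gamma^{k,R}$ at $z$.*

**Proof:** We may assume that $z$ has at least $\ell$ indices. Condition on the part of $R$ belonging to the other pairs. Order the indices of $z$ by nonincreasing value of the function $a$ of Proposition 2.2. With probability $1-2^{-\ell}$, one of the first $\ell$ lies in $R$. Only indices preceding that one can carry a refuting outcome. **q.e.d**

The second fact says that revealing a thin set of discarded indices usually does little to reduce the probability of an event, even a rare one. Its proof uses an entropy inequality of Shearer type [5].

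**Proposition A.2** *Let $R$ be a uniform subset of a finite set $I$. Independently of $R$, let $D$ contain each element of $I$ independently with probability $\theta=1/(20\ell)$, and put $H=D\setminus R$. If a family $\mathcal E$ of subsets of $I$ satisfies $\Pr(R\in\mathcal E)\ge2^{-\ell}$, then with probability at least $3/4$ over $H$,*

$$\Pr(R\in\mathcal E\mid H)\ge2^{-\ell-1}.$$

**Proof:** Order $I$ and identify $R$ with its indicator bits $(R_i)$. Let $e_i$ be the entropy, in natural units, of $R_i$ given the preceding bits, under the law conditioned on $R\in\mathcal E$. By the chain rule,

$$\sum_{i\in I}(\ln2-e_i)=\ln\frac1{\Pr(R\in\mathcal E)}\le\ell\ln2.$$

For fixed $D$, the entropy of $(R_i)_{i\in D}$ under this law is at least $\sum_{i\in D}e_i$, since conditioning reduces entropy. Its relative entropy from the uniform law is therefore at most $\sum_{i\in D}(\ln2-e_i)$.

Conditioning on $R\in\mathcal E$ does not affect $D$. Averaging over $D$, the conditioned law of $(D,R\cap D)$ has relative entropy at most $\theta\ell\ln2$ from its unconditioned law. The same bound holds for $H$, which is a function of $(D,R\cap D)$.

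The likelihood ratio of the two laws of $H$ is $g(H)=\Pr(R\in\mathcal E\mid H)/\Pr(R\in\mathcal E)$, and it has mean 1. Hence

$$E[g\ln g-g+1]\le\frac{\ln2}{20}.$$

The function $x\ln x-x+1$ is nonnegative, and it is at least $(1-\ln2)/2$ on $[0,\frac12]$. Thus

$$\Pr\big(g<\tfrac12\big)\le\frac{\ln2}{10(1-\ln2)}<\frac14 .$$

**q.e.d**

**Proof of Proposition 3.3:**

A *marked chain* is a chain together with a choice, for each $\nu=(z,b)$ with $1\le b\le k_z^m$, of a profile $k^\nu$ on the chain with $k^\nu_z=b$. A chain of length $m$ has exactly $m$ marks. Reading along the chain, write "raise $z$" for each step and "mark $z$" for each mark at the current profile. This word has length $2m$, uses an alphabet of $2d$ letters, and determines the marked chain. So there are at most $(2d)^{2m}$ marked chains of length $m$.

Write $q_\nu=q_z(k^\nu)$ and $r_\nu(R)=r_z(k^\nu,R)$. The weight of a chain is the maximum of $\sum_\nu2^bq_\nu$ over its markings. Marks with $b=\kappa$ contribute zero, and we omit them from now on.

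Fix a marked chain of length $m\ge1$, and let $I=\bigcup_iI(k^i)$. To each $\nu=(z,b)$ assign the block

$$B_\nu=\{(z,s):2^{b-1}\le s<2^b\}\subseteq I(k^\nu).$$

These blocks are pairwise disjoint. Let $(R,H)$ be as in Proposition A.2, independent of the tapes. Put $h_\nu=|H\cap B_\nu|$. Let $V_\nu(R,H)$ be the number of indices in $H\cap B_\nu$ whose outcomes refute $\gamma^{k^\nu,R}$ at $z$. Define

$$\Phi_\nu(X,H)=\sum_{R}\Pr(R\mid H)\,e^{h_\nu r_\nu(R)/2}\,2^{-V_\nu(R,H)},\qquad\Psi(X)=E_H\prod_\nu(1+\Phi_\nu). \tag{A.1}$$

We bound $\Psi$ from above in probability, and then from below for every value of the tapes.

*Upper bound.* Fix $H$ and the tape entries outside $H$. Every $R$ with $\Pr(R\mid H)>0$ is disjoint from $H$, so $\gamma^{k^\nu,R}$ and $r_\nu(R)$ are now fixed. Therefore $V_\nu(R,H)$ is binomial with parameters $h_\nu$ and $r_\nu(R)$, and

$$E\,2^{-V_\nu(R,H)}=\big(1-r_\nu(R)/2\big)^{h_\nu}\le e^{-h_\nu r_\nu(R)/2}.$$

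Each $\Phi_\nu$ thus has conditional mean at most 1. Among the entries not yet fixed, $\Phi_\nu$ depends only on those in $H\cap B_\nu$. The blocks are disjoint, so the $\Phi_\nu$ are conditionally independent. It follows that $E\Psi\le2^m$.

By Markov's inequality,

$$\Pr\big(\Psi>(4d)^{2m}/\delta\big)\le\delta\,2^{-m}(2d)^{-2m}.$$

Sum this over all marked chains and all $m\ge1$. With probability at least $1-\delta$, every marked chain satisfies

$$\ln\Psi\le2m\ln(4d)+\ln\tfrac1\delta\le\tfrac32\ell m+\ln\tfrac1\delta. \tag{A.2}$$

*Lower bound.* Now fix the tapes. Let $\mathcal E_\nu$ be the family of sets $R\subseteq I$ for which $r_\nu(R)\ge q_\nu$ and fewer than $\ell$ indices $(z,s)\in I(k^\nu)$ carry an outcome refuting $\gamma^{k^\nu,R}$ at $z$. The set $R\cap I(k^\nu)$ is uniform. By the definition of $q_\nu$ and Proposition A.1,

$$\Pr(R\in\mathcal E_\nu)\ge2^{1-\ell}-2^{-\ell}=2^{-\ell}.$$

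Let $C_\nu$ be the event, determined by $H$, that $\Pr(R\in\mathcal E_\nu\mid H)\ge2^{-\ell-1}$. By Proposition A.2, $\Pr(C_\nu)\ge3/4$. On $C_\nu$, keeping only the terms of (A.1) with $R\in\mathcal E_\nu$ gives

$$\Phi_\nu\ge2^{-\ell-1}\,e^{h_\nu q_\nu/2}\,2^{1-\ell}=2^{-2\ell}e^{h_\nu q_\nu/2}.$$

Since $\ln(1+\Phi_\nu)\ge0$ always, we have for every $H$

$$\ln(1+\Phi_\nu)\ge\tfrac12q_\nu h_\nu\mathbf 1_{C_\nu}-2\ell\ln2. \tag{A.3}$$

Each index lies in $H$ independently with probability $\theta/2$. So $h_\nu$ is binomial with mean $\lambda=2^{b-1}\theta/2=2^b/(80\ell)$. By the Cauchy–Schwarz inequality,

$$E[h_\nu(1-\mathbf 1_{C_\nu})]\le\tfrac12\sqrt{\lambda^2+\lambda}\le\tfrac\lambda2+\tfrac14,$$

and hence $E[h_\nu\mathbf 1_{C_\nu}]\ge\lambda/2-1/4$. Taking expectations in (A.3), and using $q_\nu\le1$ and $\ell\ge4$, we obtain

$$E_H\ln(1+\Phi_\nu)\ge\frac{\lambda q_\nu}4-\frac18-2\ell\ln2\ge\frac{2^bq_\nu}{320\,\ell}-\frac32\ell.$$

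There are at most $m$ marks, so Jensen's inequality gives

$$\ln\Psi\ge\sum_\nu E_H\ln(1+\Phi_\nu)\ge\frac1{320\,\ell}\sum_\nu2^bq_\nu-\frac32\ell m. \tag{A.4}$$

Combining (A.2) with (A.4), and maximizing over the markings of each chain, proves (3.3). **q.e.d**
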